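\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\smin}{\underline{\sigma}}
\allowdisplaybreaks

\begin{document}

\title{The High-Accuracy Smoothed Complexity of Distributed Strongly Convex Optimization with Coupling Constraints, up to a Logarithmic Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many local operations a multi-agent network needs to minimize a sum of strongly convex composite costs under $B$ affine coupling constraints, when the right-hand side carries Gaussian noise of standard deviation $s$. Let $L$ bound the sum of the agents' dual smoothness constants, let $R$ bound the optimal multiplier with probability $0.9$, and put $K=LR\sqrt{B}/s$. Suppose that $B$ is large, $K\ge 32B$, and the accuracy relative to $s$ is $\epsilon\le B^{-50}$. We prove that every randomized method needs $\Omega(\min\{B,\sqrt K\})$ rounds of oracle calls, even if it can use Fenchel conjugates, proximal mappings with arbitrary step sizes, and exact local solutions. This bound is attained up to a factor $\mathcal{O}(\log(K/\epsilon))$. Quadratic costs need only $\mathcal{O}(\sqrt{LR/s}\log(K/\epsilon))$ rounds. Hence, for $K\le B^2$, non-quadratic costs are harder by a factor $B^{1/4}$ up to the logarithm, in contrast with the worst-case theory of smooth convex minimization.
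\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

\IEEEPARstart{M}{any} allocation problems ask a group of agents to minimize their total cost while jointly meeting a demand vector $b$. Economic dispatch and market clearing are typical examples. Wang and Hu \cite{wang} considered costs that consist of a strongly convex differentiable part and a possibly non-smooth part. Their distributed dual proximal gradient (DDPG) algorithm uses only the Fenchel conjugate of the first part and the proximal mapping of the second. It has an ergodic $\mathcal{O}(1/T)$ rate for the dual value. Their aim was a small total number of simple local operations, and it is natural to ask how small this number can be.

A worst-case answer lets an adversary tune the demand to the costs with infinite precision. In a market, the costs are fixed first and the demand fluctuates afterwards. This suggests a smoothed analysis \cite{spielman}, in which the costs and the coupling matrices are arbitrary and only $b$ is perturbed.

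Such a perturbation gives the dual function quadratic growth, and linear convergence follows. The resulting condition number $K=LR\sqrt B/s$, however, grows with the number $B$ of coupling constraints, whereas for quadratic costs it is at most $LR/s$. A large condition number does not imply hardness. A few flat directions could be removed by a line search, by variable proximal steps, or by a quasi-Newton update. We show that no method can remove the dependence on the dimension.

\subsection{Literature Review}

Accelerated dual proximal gradient methods go back to \cite{fdpg}. With coupling constraints, linear convergence is known for smooth strongly convex costs \cite{necoara}, for which optimal worst-case bounds were found in \cite{yarmoshik}. For non-smooth costs it is known under conditions such as calmness \cite{yuan}. Worst-case oracle lower bounds are given in \cite{nemirovski,ouyang}. The closest works compare with ours as follows.

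\begin{itemize}
\item Rockafellar \cite{rockafellar} observed that the regularity behind linear convergence holds for almost every linear perturbation of a maximal monotone operator. Quantitative smoothed bounds for gradient methods were proved for matrix games with perturbed payoffs \cite{anagnostides}, and for convex functions under a perturbation that makes them strongly convex \cite{cortild}. These are guarantees for particular algorithms. Our main result is a lower bound for all algorithms.
\item Hidden random matrices yield lower bounds for randomized linear solvers \cite{braverman,dem}, also when the matrix is perturbed \cite{dmmm}. We use this technique. In those works the ill-conditioned matrix is the input. In our model every quadratic input has condition number at most $LR/s$, so the hard linear system has to be created by the random demand itself.
\end{itemize}

This work makes the following contributions. The lower bounds assume that $B$ is large, $K\ge32B$ and $\epsilon\le B^{-50}$.

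\begin{itemize}
\item Every randomized method needs $\Omega(\min\{B,\sqrt K\})$ oracle rounds (Theorem \ref{th:lower}). This covers DDPG, its accelerated or adaptive variants, and methods that solve local subproblems exactly.
\item The bound is tight up to a factor $\mathcal{O}(\log(K/\epsilon))$ (Theorem \ref{th:upper}). The upper bound combines classical tools. For $K\le B^2$, a restarted dual proximal gradient algorithm attains it without solving local subproblems, provided that the smooth parts are well conditioned and the local multipliers are also bounded.
\item If the costs are known, separable and piecewise quadratic, then $\Omega(\min\{B,(LR/s)^{2/3}\})$ products with the coupling matrices are still necessary (Theorem \ref{th:sep}).
\end{itemize}

Section \ref{s:pre} collects preliminaries, and Section \ref{s:prob} defines the problem and the oracle model. Section \ref{s:alg} presents the algorithm used for the upper bound. The results are stated in Section \ref{s:main}, and Section \ref{s:con} concludes. The proofs are in the Appendix.

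\section{Preliminaries}\label{s:pre}

\subsection{Notations}

The symbol $\|\cdot\|$ denotes the Euclidean or the spectral norm, and $\smin(W)$ is the smallest singular value of $W$. For an index set $S$, $v_S$ is a subvector, $S^c$ is the complement, and $E_S$ is the diagonal projection onto the coordinates in $S$. We write $t_+=\max\{t,0\}$. A function is $\ell$-smooth if its gradient is $\ell$-Lipschitz. Hessians of such functions are understood almost everywhere.

\subsection{Proximal Mapping and Fenchel Conjugate}

For a proper closed convex function $g$ and $t>0$, let
\[
\prox^t_g[y]=\arg\min_x\Big\{g(x)+\frac1{2t}\|x-y\|^2\Big\},\qquad g^\diamond(y)=\sup_x\{y^\top x-g(x)\}.
\]
By the Moreau decomposition, a proximal mapping of $g^\diamond$ costs one proximal mapping of $g$. The function $g$ is $\sigma$-strongly convex if and only if $g^\diamond$ is $1/\sigma$-smooth \cite{beck}.

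\begin{Lemma}[{\cite[Thm. 4.4]{fista}}]\label{l:fista}
Let $\Phi$ be the sum of an $\ell$-smooth convex function and a proper closed convex function on a Euclidean space, with a minimizer $\lambda^*$. Then $k$ steps of FISTA with step size $1/\ell$ give $\Phi(\lambda^k)-\Phi(\lambda^*)\le2\ell\|\lambda^0-\lambda^*\|^2/(k+1)^2$.
\end{Lemma}

\subsection{Random Orthogonal Matrices}

A Haar matrix $Q$ is a uniformly distributed orthogonal matrix. A \emph{product} is a request for $Qv$ or $Q^\top v$, where $v$ may be chosen adaptively.

\begin{Lemma}\label{l:haar}
Let a procedure request products with a Haar matrix $Q$ that is independent of its input and random seed. Let $V$ be spanned by the vectors $v$ for which $Qv$ was requested and by the answers $Q^\top v$. Given the input, the seed and all answers, $Q$ is uniform among the orthogonal matrices with the observed restriction to $V$.
\end{Lemma}

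This standard fact follows by induction. The restriction $Q:V^\perp\to(QV)^\perp$ is a uniform isometry, and each product reveals the image or the preimage of one vector under it. See \cite[Thm. 3.1]{dem} for the one-sided form.

\section{Problem Formulation}\label{s:prob}

The $N$ agents of a connected undirected network solve
\[
\mathrm{(P1)}\qquad\min_{x_1,\dots,x_N\in\R^M}\ \sum_{i=1}^NF_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^NA_ix_i=b\in\R^B,
\]
where $F_i=f_i+g_i$. Local constraints are included in $g_i$.

\begin{Assumption}\label{a:cost}
Each $f_i:\R^M\to\R$ is differentiable and $\sigma_i$-strongly convex with $\sigma_i>0$. Each $g_i$ is proper, closed and convex. Moreover, $\sum_i\|A_i\|^2/\sigma_i\le L$.
\end{Assumption}

The dual function
\[
D_b(\theta)=d(\theta)-b^\top\theta,\qquad d(\theta)=\sum_iF_i^\diamond(A_i^\top\theta),
\]
is convex and $L$-smooth. If $\theta^*$ minimizes it, then $x_i^*=\nabla F_i^\diamond(A_i^\top\theta^*)$ is the unique solution of (P1).

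\begin{Assumption}\label{a:noise}
The demand $b\sim\mathcal N(\bar b,s^2I)$ is drawn after $f_i,g_i,A_i,\bar b$ are fixed. With probability at least $0.9$, $D_b$ has a minimizer of norm at most $R$.
\end{Assumption}

Define
\begin{equation}\label{e:K}
K=\frac{LR\sqrt B}{s}.
\end{equation}
Under these assumptions, $b=\nabla d(\theta^*)$ lies within distance $LR$ of the fixed point $\nabla d(0)$ with probability at least $0.9$. This forces $LR\ge s$ and $LR=\Omega(s\sqrt B)$. Thus $K=\Omega(B)$ always holds, and the condition $K\ge32B$ used below excludes only a constant-factor range.

We call $\hat x$ an \emph{$\epsilon$-solution} if
\begin{equation}\label{e:acc}
L\sum_i\sigma_i\|\hat x_i-x_i^*\|^2\le(\epsilon s)^2.
\end{equation}
This criterion is scale invariant. By the Cauchy--Schwarz inequality, it implies $\|\sum_iA_i\hat x_i-b\|\le\epsilon s$.

A \emph{method} receives $b$, $\bar b$ and the constants in the assumptions. In each \emph{round}, it may ask every agent $i$ for one of the following, at a point of its choice:
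\begin{itemize}
\item[(O1)] a product with $A_i$ or $A_i^\top$;
\item[(O2)] the value and a (sub)gradient of $f_i$, $f_i^\diamond$ or $g_i$;
\item[(O3)] $\prox^t_{g_i}$ or $\prox^t_{F_i}$ for any $t>0$, with the function value there;
\item[(O4)] the exact local solution $\nabla F_i^\diamond$, with the value of $F_i^\diamond$.
\end{itemize}
A method may be randomized, may pool all answers, and has unlimited memory and computing power. A lower bound in this model therefore holds on every communication graph. One DDPG iteration takes four rounds.

\section{Algorithm Development}\label{s:alg}

\subsection{Dual Problem}

Separating $f_i$ from $g_i$ as in \cite{fdpg,wang} gives
\[
\mathrm{(P2)}\qquad\min_{\lambda=(\theta,\mu)}\ \Phi(\lambda)=\sum_i\big(f_i^\diamond(A_i^\top\theta-\mu_i)+g_i^\diamond(\mu_i)\big)-b^\top\theta .
\]
Since $f_i$ is real valued, $\min_\mu\Phi(\theta,\mu)=D_b(\theta)$. At a solution, $\mu_i^*=A_i^\top\theta^*-\nabla f_i(x_i^*)\in\partial g_i(x_i^*)$. We use the Euclidean norm
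\[
\|\lambda\|_\circ^2=\|\theta\|^2+\sum_i\frac{\|\mu_i\|^2}{L\sigma_i}.
\]
Because $\sum_i\|A_i^\top\theta-\mu_i\|^2/\sigma_i\le2L\|\lambda\|_\circ^2$, the smooth part of $\Phi$ is $2L$-smooth in this norm.

The next assumption is needed only for the upper bound that avoids exact local solutions.

\begin{Assumption}\label{a:extra}
Each $f_i$ is $\kappa\sigma_i$-smooth. With probability at least $0.9$, (P2) has a solution with $\|\lambda^*\|_\circ\le R$.
\end{Assumption}

\subsection{Restarted Dual Proximal Gradient Algorithm}

Algorithm \ref{alg} applies FISTA to (P2), as in \cite{fdpg}, with the usual periodic restarts \cite{nng}. Every agent keeps a copy of $\theta$. The only communication in an iteration is the sum $\sum_iA_ix_i$, which neighbors compute by one pass up and down a spanning tree.

\begin{algorithm}[h]
\caption{Restarted Dual Proximal Gradient Algorithm}\label{alg}
\begin{algorithmic}[1]
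\State Choose $\beta\in(0,1)$. Set $k=\lceil8\sqrt{3K/\beta+\kappa}\rceil$, $J=\lceil\log_2(2K/\epsilon)\rceil$ and $\lambda=0$.
\For{$j=1,\dots,J$}
\State Set $\lambda^0=\tilde\lambda=\lambda$ and $t_1=1$.
\For{$l=1,\dots,k$}
\State $x_i=\nabla f_i^\diamond(A_i^\top\tilde\theta-\tilde\mu_i)$ and $\mu_i^l=\prox^{\sigma_i/2}_{g_i^\diamond}[\tilde\mu_i+\sigma_ix_i/2]$ for all $i$.
\State $\theta^l=\tilde\theta-(\sum_iA_ix_i-b)/(2L)$.
\State $t_{l+1}=(1+\sqrt{1+4t_l^2})/2$ and $\tilde\lambda=\lambda^l+\frac{t_l-1}{t_{l+1}}(\lambda^l-\lambda^{l-1})$.
\EndFor
\State Set $\lambda=\lambda^k$.
\EndFor
\State Output $\hat x_i=\nabla f_i^\diamond(A_i^\top\theta-\mu_i)$ for all $i$.
\end{algorithmic}
\end{algorithm}

\section{Main Result}\label{s:main}

\subsection{Lower Complexity Bound}

The lower bound rests on the following property of Haar matrices.

\begin{Lemma}\label{l:lin}
Let $Q$ be an $n\times n$ Haar matrix, and let $W$ be its $m\times m$ submatrix on fixed rows and columns, where $1\le m<n$.
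\begin{enumerate}
\item[(a)] $\E\det(W)^2=\binom nm^{-1}$ and $\E\det(W)^4\le n^2\big(\E\det(W)^2\big)^2$.
\item[(b)] $\Prob(\smin(W)\le\eta)\le3n^3\eta$ for all $\eta>0$.
\item[(c)] Let $h\sim\mathcal N(0,I_m)$ be independent of $Q$. If a procedure sees $h$, requests at most $\min\{m,n-m\}-2$ products and outputs $y$, then $\Prob(\|Wy-h\|\le\eta)\le10n^3\eta$ for all $\eta>0$.
\end{enumerate}
\end{Lemma}

The proof is given in Appendix \ref{p:lin}.

\begin{Theorem}\label{th:lower}
There is an absolute constant $B_0$ with the following property. Let $N\ge2$, $B\ge B_0$ and $0<\epsilon\le B^{-50}$, and let $L,R,s>0$ satisfy $K\ge32B$. For every method that uses at most
\[
\frac{1}{1500}\min\Big\{B,\ B^{1/4}\sqrt{LR/s}\Big\}
\]
rounds, there is an instance satisfying Assumptions \ref{a:cost}--\ref{a:extra} on which the method returns an $\epsilon$-solution with probability at most $0.02$. The instance has $M=B$, $\bar b=0$, $\kappa=1$, $A_1=A_2=I$, and $A_i=0$ for $i>2$.
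\end{Theorem}

The proof is given in Appendices \ref{p:core} and \ref{p:lower}.

\begin{Remark}
The hard instance has two scales. On the coarse scale, the dual is separable. Its curvature is of order $1/n$ in the $n\asymp\min\{B,\sqrt K\}$ coordinates where $b$ happens to be smallest. On the fine scale, this curvature is concentrated in thin parallel slabs, which are aligned with the axes for one agent and with a hidden rotation for the other. A random demand selects a point with probability proportional to the Hessian determinant. It therefore lands, with high probability, in exactly $n$ slabs, and the local problem is a square random linear system. The noise thus drives the solution to a critically ill-conditioned configuration.
\end{Remark}

\begin{Remark}
A point within distance $\epsilon s/L$ of $\theta^*$ yields an $\epsilon$-solution of the hard instance in one more round. Hence Theorem \ref{th:lower}, less one query, also bounds the number of gradient evaluations needed to locate the minimizer of an $L$-smooth convex function under a Gaussian linear perturbation.
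\end{Remark}

\subsection{Matching Upper Bound}

The next lemma is a form of the contact-set argument of Alexandrov, Bakelman and Pucci \cite{caffarelli}.

\begin{Lemma}\label{l:growth}
Let $d$ be continuous, $b\sim\mathcal N(\bar b,s^2I_B)$ and $\alpha,\varrho>0$. With probability at least $1-\alpha\varrho\sqrt B/s$, there is a point $\theta_b$ with $\|\theta_b\|\le\varrho$ such that
\begin{equation}\label{e:growth}
D_b(\theta)\ge D_b(\theta_b)+\frac\alpha2\|\theta-\theta_b\|^2\qquad\text{whenever }\|\theta\|\le\varrho .
\end{equation}
\end{Lemma}

The proof is given in Appendix \ref{p:growth}.

\begin{Theorem}\label{th:upper}
Suppose that Assumptions \ref{a:cost} and \ref{a:noise} hold, and let $0<\epsilon\le1/2$.
\begin{enumerate}
\item[(a)] If Assumption \ref{a:extra} also holds, then Algorithm \ref{alg} returns an $\epsilon$-solution with probability at least $0.9-\beta$, in $\mathcal{O}(\sqrt{K/\beta+\kappa}\,\log(K/\epsilon))$ rounds.
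\item[(b)] With exact local solutions, $\mathcal{O}(\min\{B,\sqrt K\}\log(K/\epsilon))$ rounds give an $\epsilon$-solution with probability at least $0.8$.
\item[(c)] If every $F_i$ is a quadratic function on $\R^M$, the bound in (b) can be replaced by $\mathcal{O}(\sqrt{LR/s}\,\log(K/\epsilon))$.
\end{enumerate}
\end{Theorem}

The proof is given in Appendix \ref{p:upper}. Let $T^*$ be the least number of rounds in which one method returns an $\epsilon$-solution with probability at least $3/4$ on all instances satisfying Assumptions \ref{a:cost} and \ref{a:noise}, for every $M$. Theorems \ref{th:lower} and \ref{th:upper} give the following.

\begin{Corollary}
For $N\ge2$, $B\ge B_0$, $K\ge32B$ and $\epsilon\le B^{-50}$,
\[
\frac1{1500}\le\frac{T^*}{\min\{B,\ B^{1/4}\sqrt{LR/s}\}}\le\mathcal{O}\Big(\log\frac K\epsilon\Big).
\]
\end{Corollary}

For example, let $K=32B$, so that the noise is within a constant factor of the largest admissible level, and let $\epsilon=B^{-50}$. Quadratic costs then take $\mathcal{O}(B^{1/4}\log B)$ rounds, while general costs need $\Omega(B^{1/2})$.

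\subsection{Complexity with Simple-Structured Cost Functions}

The efficiency of DDPG comes from costs whose conjugates and proximal mappings are explicit. A polynomial gap to the quadratic case persists for such costs.

\begin{Theorem}\label{th:sep}
There is an absolute constant $c>0$ such that the following holds under the hypotheses of Theorem \ref{th:lower}. For every method that is given all cost functions and uses at most $c\min\{B,(LR/s)^{2/3}\}$ rounds, there is an instance satisfying Assumptions \ref{a:cost}--\ref{a:extra} on which the method returns an $\epsilon$-solution with probability at most $0.02$. In this instance, each $f_i$ is a multiple of $\|x\|^2$, each $g_i$ is separable and piecewise quadratic, and each $A_i$ is orthogonal or zero.
\end{Theorem}

The proof is given in Appendix \ref{p:sep}.

\section{Conclusion}\label{s:con}

For strongly convex costs, a Gaussian demand and high accuracy, we determined the oracle complexity of optimization with coupling constraints up to a factor $\log(K/\epsilon)$. In the range $32B\le K\le B^2$, the dimension factor $B^{1/4}$ is unavoidable, although it is absent for quadratic costs. Several questions remain open. We did not optimize the exponent $50$, and the results do not settle the low-accuracy regime or the exact dependence on $\epsilon$. We do not know whether Theorem \ref{th:sep} is tight for $K\ll B^2$. Finally, the lower bounds count oracle rounds, so they bound communication only for methods that make a bounded number of local calls per exchange.

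\appendices

\section{Proof of Lemma \ref{l:lin}}\label{p:lin}

Let $Z$ be an $n\times m$ standard Gaussian matrix with top square block $Z_1$. The matrix $Z(Z^\top Z)^{-1/2}$ is distributed as $m$ columns of $Q$ and is independent of $Z^\top Z$. We may therefore write $Z_1=W(Z^\top Z)^{1/2}$ with independent factors.

\emph{(a)} By the Cauchy--Binet formula, the squares of the $\binom nm$ maximal minors of $m$ orthonormal columns sum to one. They are identically distributed, which gives the first claim. The ratio $\E X^2/(\E X)^2$ is at least one and is multiplicative over independent factors. Also, $\det(Z_1)^2$ is a product of independent chi-square variables with $1,\dots,m$ degrees of freedom. Hence
\[
\frac{\E\det(W)^4}{(\E\det(W)^2)^2}\le\prod_{j=1}^m\frac{j+2}j=\frac{(m+1)(m+2)}2\le n^2 .
\]

\emph{(b)} If $\smin(Z_1)\le t$, then some column of $Z_1$ is within distance $\sqrt m\,t$ of the span of the others. Each such distance is the absolute value of a standard normal variable, so $\Prob(\smin(Z_1)\le t)\le m^{3/2}t$. Moreover, $\smin(Z_1)\le\smin(W)\|Z\|$. By Markov's inequality, $\|Z\|\le\sqrt{2nm}$ with probability at least $1/2$, and this event is independent of $W$. Thus $\Prob(\smin(W)\le\eta)\le2m^{3/2}\sqrt{2nm}\,\eta\le3n^3\eta$.

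\emph{(c)} Let $C$ be the column set of $W$. Add one request, namely the product of $Q$ with $y$ padded by zeros outside $C$. Let $\mathcal F$ consist of $h$, the seed and all answers. For $Y>0$, the event
\[
\mathcal A=\{\|Wy-h\|\le\eta,\ \|y\|\le Y\}
\]
is determined by $\mathcal F$.

The space $V$ of Lemma \ref{l:haar} has dimension less than $\min\{m,n-m\}$. Hence there are unit vectors $v,v'\perp V$, determined by $\mathcal F$, with $v$ supported on $C$ and $v'$ supported on $C^c$. Let $O_\varphi$ rotate their plane by the angle $\varphi$. Given $\mathcal F$, the matrices $QO_\varphi$ and $Q$ have the same law.

Let $W_\varphi$ be the corresponding submatrix of $QO_\varphi$. In an orthonormal basis of $\R^C$ that starts with $v$, only the first column of $W_\varphi$ depends on $\varphi$, and it is linear in $(\cos\varphi,\sin\varphi)$. So $\det W_{\varphi_0}=0$ for some $\varphi_0$, and $\smin(W_\varphi)\le|\varphi-\varphi_0|$. Averaging over $\varphi$ gives
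\[
\Prob(\smin(W)\le t\mid\mathcal F)\ge t/\pi,\qquad0<t\le1 .
\]

Let $\ell$ be a unit left singular vector for $\smin(W)$, chosen as a function of $W$. On $\mathcal A\cap\{\smin(W)\le t\}$ we have $|\ell^\top h|\le\eta+tY$. Since $h$ is independent of $Q$, part (b) gives
\[
\Prob(\mathcal A)\,\frac t\pi\le\Prob\big(\smin(W)\le t,\ |\ell^\top h|\le\eta+tY\big)\le3n^3t\,(\eta+tY).
\]
Divide by $t$, let $t\to0$, and then let $Y\to\infty$. \hfill$\blacksquare$

\section{The Fine-Scale Problem}\label{p:core}

Fix $\nu=B^{-19}$ and $\delta=B^{-26}$. For $p\in(0,1)$, put $a=p+\nu$. Let $\psi$ be the continuously differentiable $\delta$-periodic function with $\psi(0)=0$ and
\[
\psi''=1-p\ \text{ on }(0,p\delta),\qquad\psi''=-p\ \text{ on }(p\delta,\delta).
\]
It satisfies $|\psi'|\le\delta$ and $|\psi|\le\delta^2$.

\begin{Lemma}\label{l:core}
Let $n\le B$ and $\frac1{100B}\le p\le\frac1{100n}$. Let $\rho$ be an even density that is non-increasing on $[0,\infty)$, with $\rho(0)\le B$. Draw independently an $n\times n$ Haar matrix $Q$, phases $\omega_1,\omega_2$ uniform on $[0,\delta)^n$, and $b\sim\rho^{\otimes n}$. With $Q_1=I$ and $Q_2=Q$, define
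\[
q_i(u)=\frac a2\|u\|^2+\sum_{j=1}^n\psi\big((Q_iu+\omega_i)_j\big),\qquad G=\nabla q_1+\nabla q_2 .
\]
A procedure that sees $b,\omega_1,\omega_2$ and requests at most $n/5$ products outputs a vector within distance $B^{-50}$ of $\nabla q_2(G^{-1}(b))$ with probability at most $0.01+o(1)$. Here $o(1)\to0$ as $n\to\infty$, uniformly in the other parameters.
\end{Lemma}

\begin{proof}
Let $t_i=(Q_iu+\omega_i)\bmod\delta$ and $S_i=\{j:t_{ij}<p\delta\}$. The Jacobian of $G$ at $u$ is
\begin{equation}\label{e:H}
H=2\nu I+E_{S_1}+Q^\top E_{S_2}Q .
\end{equation}
Thus $G$ is a piecewise affine bi-Lipschitz bijection of $\R^n$.

\emph{Step 1: A second perturbation.} Let $\tau=B^{-43}$, and let $h\sim\mathcal N(0,I_n)$ be independent of everything else. Shifting $\rho$ by $x$ changes it by at most $\rho(0)|x|$ in total variation. Hence the laws of $b$ and $b+\tau h$ are within distance $n\tau B=o(1)$. Let $\Xi(b,Q,\omega)\in[0,1]$ be the probability, over $h$ and the seed, that the procedure succeeds for the demand $b+\tau h$. It suffices to bound $\E\,\Xi$.

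\emph{Step 2: Sampling the solution first.} We change variables from the demand to the solution, as in the Kac--Rice formula \cite{azais}. We have $\|G(u)-2au\|\le\Delta:=2\sqrt n\,\delta$. Let $\bar\rho(x)=\sup_{|e|\le\Delta}\rho(x+e)$. Its integral is $1+2\Delta\rho(0)$, and the $n$th power of this number is $1+o(1)$. The substitution $b=G(u)$ gives
\begin{equation}\label{e:plant}
\E\,\Xi\le(1+o(1))\;\E'\Big[\Xi(G(u),Q,\omega)\,\frac{\det H}{(2a)^n}\Big].
\end{equation}
Under $\E'$, the point $u$ has density proportional to $\prod_j\bar\rho(2au_j)$ and is independent of $(Q,\omega)$.

Since the phases are uniform, under $\E'$ the $2n$ numbers $t_{ij}$ are independent, uniform on $[0,\delta)$, and independent of $(u,Q)$. Given $Q$, the determinant of (\ref{e:H}) is affine in each indicator of $j\in S_i$, because each indicator multiplies a rank-one matrix. These indicators are independent with mean $p$. Therefore
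\begin{equation}\label{e:mass}
\E'\det H=\det(2\nu I+2pI)=(2a)^n .
\end{equation}

\emph{Step 3: Square systems carry almost all the weight.} Put $m=|S_2|$. Let $\mathcal G$ be the event that
\begin{itemize}
\item $|S_1|+|S_2|=n$ and $n/4\le m\le3n/4$;
\item every $t_{ij}$ is at distance more than $B^{-3}\delta$ from $\{0,p\delta,\delta\}$.
\end{itemize}
This event depends only on $(t_1,t_2)$. On $\mathcal G$, let $W$ be the $m\times m$ submatrix of $Q$ with rows $S_2$ and columns $S_1^c$. Stack the rows $S_1$ of $I$ and the rows $S_2$ of $Q$ into a square matrix $X$. Then $H=2\nu I+X^\top X$ and $|\det X|=|\det W|$. Hence $\det H\ge\det(W)^2$.

For each $m$ there are $\binom nm^2$ pairs $(S_1,S_2)$. Lemma \ref{l:lin}(a) gives
\[
\Lambda:=\frac{\E'[\det(W)^2\mathbf 1_{\mathcal G}]}{(2a)^n}
=\Big(\frac{(p-2B^{-3})(1-p-2B^{-3})}{p+\nu}\Big)^n\,2^{-n}\sum_{n/4\le m\le3n/4}\binom nm .
\]
Using $p\ge1/(100B)$ and $n\le B$, we obtain $\Lambda\ge1-np-o(1)\ge0.99-o(1)$.

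Write $\det H$ as $\det(W)^2\mathbf 1_{\mathcal G}$ plus a non-negative remainder. By (\ref{e:mass}), the remainder contributes at most $1-\Lambda$ to the expectation in (\ref{e:plant}). For the main term, condition on $(u,t_1,t_2)$ and apply the Cauchy--Schwarz inequality, $\Xi^2\le\Xi$ and Lemma \ref{l:lin}(a). This gives
\begin{equation}\label{e:split}
\E\,\Xi\le(1+o(1))\Big(1-\Lambda+n\sup\sqrt{\E'[\Xi\mid u,t_1,t_2]}\Big),
\end{equation}
where the supremum is over all $(u,t_1,t_2)$ for which $\mathcal G$ holds.

\emph{Step 4: Reduction to a linear system.} Fix such a triple. The matrix $Q$ is still Haar, and $h$ is independent of it. By Lemma \ref{l:lin}(b) and $\E\|h\|^6\le15n^3$, outside an event of probability $\mathcal{O}(B^{-3})$ we have
\begin{equation}\label{e:typ}
\smin(W)\ge B^{-6},\qquad\|h\|\le B .
\end{equation}
Every vector $v$ satisfies $\|v_{S_1}\|\le\|Xv\|$ and $\|Wv_{S_1^c}\|\le\sqrt2\|Xv\|$. So (\ref{e:typ}) implies $\|H^{-1}\|\le3B^{12}$, and $v:=H^{-1}h$ has norm at most $3B^{13}$. Then $\tau\|v\|<B^{-3}\delta$, so $u$ and $u+\tau v$ lie in the same affine piece of $\nabla q_1$ and of $\nabla q_2$. Consequently,
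\[
G(u+\tau v)=G(u)+\tau h,\qquad
\nabla q_2(u+\tau v)-\nabla q_2(u)=\tau(\nu I+Q^\top E_{S_2}Q)v .
\]

Consider a simulator that knows $u,t_1,t_2,h$. From the product $Qu$ it recovers the phases. From the product $Q^\top\psi'(t_2)$, with $\psi'$ applied coordinatewise, it obtains $\nabla q_2(u)$ and $G(u)$. It runs the procedure on the demand $G(u)+\tau h$ and receives an output $\hat x$. With one more product, it forms
\[
y=\tau^{-1}\big(Q(\hat x-\nabla q_2(u))\big)_{S_2}.
\]
If the procedure succeeds and (\ref{e:typ}) holds, then $\|y-(1+\nu)(Qv)_{S_2}\|\le B^{-7}$. The rows $S_1^c$ of the equation $Hv=h$ read $2\nu v_{S_1^c}+W^\top(Qv)_{S_2}=h_{S_1^c}$. Therefore
\[
\|W^\top y-h_{S_1^c}\|\le B^{-7}+3\nu\|v\|\le10B^{-6}.
\]
For $n\ge100$, the simulator uses at most $n/5+3\le\min\{m,n-m\}-2$ products. Apply Lemma \ref{l:lin}(c) to $Q^\top$, treating $h_{S_1}$ as part of the seed. The last inequality then has probability at most $100B^{-3}$.

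We conclude that $\E'[\Xi\mid u,t_1,t_2]=\mathcal{O}(B^{-3})$. Since $n\le B$, inequality (\ref{e:split}) gives $\E\,\Xi\le0.01+o(1)$.
\end{proof}

\section{Proof of Theorem \ref{th:lower}}\label{p:lower}

It suffices to treat $L=4$ and $s=1$, for which $R=K/(4\sqrt B)$. Indeed, replacing every cost $F(x)$ by $(4s^2/L)F(x/s)$ then gives general $L$ and $s$, and preserves $K$ and (\ref{e:acc}). All agents have $f_i(x)=\|x\|^2/4$, so $\sigma_i=1/2$ and $\kappa=1$. Agents $i>2$ have $A_i=0$ and $g_i=0$. Put
\[
T=\min\{B,\sqrt K/30\},\qquad p=\frac1{100T},\qquad z=\frac TB,\qquad r=\frac z{2a},
\]
with $\nu,\delta,a,\psi$ as in Appendix \ref{p:core}. Since $K\ge32B$, we have $T\to\infty$ as $B\to\infty$. All $o(1)$ terms below are uniform in $K$. We construct a random instance on which any method with at most $T/50$ rounds succeeds with probability at most $0.01+o(1)$.

\emph{Step 1: Construction.} The coarse function is
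\[
\bar d(\theta)=\sum_{j=1}^B\phi(\theta_j),\qquad\phi(t)=\frac a2t^2+\frac12(|t|-r)_+^2 .
\]
For each non-empty $U\subseteq\{1,\dots,B\}$, define
\[
C_U=\{\theta:|\theta_j|<r\text{ for }j\in U,\ |\theta_j|>r\text{ for }j\notin U\},\qquad
\bar d_U(y)=\frac a2\|y_U\|^2+\sum_{j\notin U}\phi(y_j).
\]
Let $Q_{1,U}=I$. Let $Q_{2,U}$ act as a Haar matrix on the coordinates in $U$ and as the identity on the others. Then $\bar d(\theta)=\bar d_U(Q_{i,U}\theta)$ on $C_U$.

We insert the fine structure with a cutoff, as is done for laminates in the calculus of variations \cite{muller}. Put $w=B^{-3}$. Let $\zeta:\R\to[0,1]$ be $w$-periodic, continuously differentiable and piecewise quadratic, with
\[
\zeta(0)=\zeta'(0)=0,\qquad\zeta=1\text{ on }[B^{-5},w-B^{-5}],\qquad|\zeta'|\le2B^5,\qquad|\zeta''|\le4B^{10}.
\]
Set $\chi(y)=\prod_{j=1}^B\zeta(y_j)$. For $i=1,2$, draw a shift $o_i$ uniformly from $[0,w)^B$ and a phase $\omega_i$ uniformly from $[0,\delta)^B$. All random choices are independent. Define
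\[
e_{i,U}(y)=\chi(y-o_i)\sum_{j\in U}\psi(y_j+\omega_{ij}).
\]

An \emph{$(i,U)$-tile} is an open cube $Q_{i,U}^\top(o_i+w\iota+(0,w)^B)$ with $\iota\in\mathbb Z^B$. It is \emph{kept} if the ball of radius $w\sqrt B$ around its center lies in $C_U$. For fixed $i$, the kept tiles of all the sets $U$ are pairwise disjoint. Let
\[
d_i(\theta)=\begin{cases}\bar d(\theta)+e_{i,U}(Q_{i,U}\theta)&\text{if $\theta$ lies in a kept $(i,U)$-tile,}\\ \bar d(\theta)&\text{otherwise.}\end{cases}
\]
The added term and its gradient vanish on the boundary of each tile. Hence $\nabla d_i$ is Lipschitz.

We have $\|\nabla\chi\|\le2B^{11/2}$ and $\|\nabla^2\chi\|\le4B^{11}$. The terms of $\nabla^2e_{i,U}$ that contain derivatives of $\chi$ therefore have total norm at most $4B^6\delta+4B^{12}\delta^2\le\nu/2$. The remaining term acts only on the coordinates in $U$, and its eigenvalues lie in $[-p,1]$. It follows that
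\begin{equation}\label{e:hess}
\frac\nu2I\preceq\nabla^2d_i\preceq2I .
\end{equation}
The same bounds hold for $\bar d$, for $\bar d$ modified on a single kept tile, and for $\bar d_U+e_{i,U}$ on all of $\R^B$. Also, $\|\nabla d_i-\nabla\bar d\|\le2\sqrt B\delta\le1/2$.

For $i=1,2$, set $A_i=I$, $F_i=d_i^\diamond$ and $g_i=F_i-f_i$. By (\ref{e:hess}), $F_i$ is $1/2$-strongly convex, so $g_i$ is convex. Thus Assumption \ref{a:cost} holds with $L=4$.

\emph{Step 2: The multipliers are bounded.} The dual minimizer satisfies $\|2\nabla\bar d(\theta^*)-b\|\le1$. Since $|\phi'(t)|\ge|t|-r$,
\[
\|\theta^*\|\le r\sqrt B+(\|b\|+1)/2\le(r+1)\sqrt B
\]
whenever $\|b\|+1\le2\sqrt B$. This event has probability $1-o(1)$.

By (\ref{e:hess}), the map $\theta\mapsto\theta-\nabla d_i(\theta)/2$ is non-expansive. It sends $\theta^*$ to $\mu_i^*$, so $\|\mu_i^*\|\le\|\theta^*\|+1$ for $i=1,2$. The other $\mu_i^*$ vanish. Hence
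\begin{equation}\label{e:lam}
\|\lambda^*\|_\circ\le2(\|\theta^*\|+1).
\end{equation}
Using $r\le50T^2/B\le K/(18B)$ and $K\ge32B$, we get
\[
\|\lambda^*\|_\circ\le2r\sqrt B+4\sqrt B\le\frac K{9\sqrt B}+\frac K{8\sqrt B}\le R .
\]
So every realization of the construction satisfies Assumptions \ref{a:noise} and \ref{a:extra}.

\emph{Step 3: The solution solves a fine-scale problem.} From now on, let $U=\{j:|b_j|<z\}$ and $n=|U|$. Since $z\le1$, each index belongs to $U$ with probability between $0.68z$ and $0.8z$. By Chebyshev's inequality, $T/2\le n\le T$ with probability $1-o(1)$.

Let $\bar\theta$ solve $2\nabla\bar d(\bar\theta)=b$. Then $\bar\theta\in C_U$ almost surely, and $\bar\theta_U=b_U/(2a)$. With probability $1-o(1)$, every $|b_j|$ differs from $z$ by more than $B^{-2}$. Since $2\phi'$ is $4$-Lipschitz, the ball of radius $B^{-2}/4$ around $\bar\theta$ then lies in $C_U$.

Form $q_1,q_2,G$ as in Lemma \ref{l:core}, from the Haar block $Q$ of $Q_{2,U}$ and the phases $(\omega_i)_U$. Let $u^*=G^{-1}(b_U)$. Let $\theta^\dagger$ equal $u^*$ on $U$ and $\bar\theta$ on $U^c$. Then
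\[
\|\theta^\dagger-\bar\theta\|+2w\sqrt B\le\sqrt B\delta/a+2B^{-5/2}<B^{-2}/4 .
\]
Hence every $(i,U)$-tile that contains $\theta^\dagger$ is kept.

The point $\theta^\dagger$ and the matrices $Q_{i,U}$ are independent of the shifts. So, with probability at least $1-4/B$, both functions $\chi(Q_{i,U}\theta-o_i)$ equal one near $\theta^\dagger$. In that case $\nabla d_i(\theta^\dagger)$ equals $\nabla q_i(u^*)$ on $U$ and $b/2$ on $U^c$, which gives $\theta^\dagger=\theta^*$. We have shown that
\begin{equation}\label{e:agree}
(x_2^*)_U=\nabla q_2(G^{-1}(b_U))\qquad\text{with probability }1-o(1).
\end{equation}

\emph{Step 4: One round costs at most five products.} Suppose that everything except $Q$ is known. Only requests about $g_2$ or $F_2$ involve $Q$. If $x=\nabla d_2(\theta)$, then
\[
\nabla F_2(x)=\theta,\qquad\nabla g_2(x)=\theta-x/2,\qquad F_2(x)=\theta^\top x-d_2(\theta).
\]
A request at a point $y$ can therefore be answered from $\theta$, $d_2(\theta)$ and $\nabla d_2(\theta)$, where $\theta$ solves
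\begin{equation}\label{e:query}
\alpha_0\theta+\alpha_1\nabla d_2(\theta)=y .
\end{equation}
The pair $(\alpha_0,\alpha_1)$ is $(0,1)$ for $\nabla g_2$, $(t,1-t/2)$ for $\prox^t_{g_2}$, $(t,1)$ for $\prox^t_{F_2}$, and $(1,0)$ for $\nabla F_2^\diamond$. In all cases $\alpha_0\ge0$ and $\alpha_0+2\alpha_1>0$. So the left side of (\ref{e:query}) is a strongly monotone bijection, and this remains true when $d_2$ is replaced by any function satisfying (\ref{e:hess}).

First solve (\ref{e:query}) with $\bar d$ in place of $d_2$, and call the solution $\tilde\theta$. If $\tilde\theta$ lies in no kept tile of agent 2, then $\nabla d_2(\tilde\theta)=\nabla\bar d(\tilde\theta)$, and so $\theta=\tilde\theta$.

Suppose that $\tilde\theta$ lies in a kept tile $\mathcal T$. We claim that $\theta\in\mathcal T$. Let $\theta'$ solve (\ref{e:query}) for the function that equals $d_2$ on $\mathcal T$ and $\bar d$ elsewhere. If $\theta'\notin\mathcal T$, then $\theta'$ also solves the equation for $\bar d$. This gives $\theta'=\tilde\theta\in\mathcal T$, a contradiction. Hence $\theta'\in\mathcal T$, and therefore $\theta=\theta'$.

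Consequently, if $\tilde\theta\notin C_U$, the answer does not depend on $Q$. If $\tilde\theta\in C_U$, one product locates $Q_{2,U}\tilde\theta$ in the shifted grid. A second product gives the center of the tile and shows whether it is kept. If it is kept, then $y'=Q_{2,U}\theta$ is the unique solution of
\[
\alpha_0y'+\alpha_1\nabla(\bar d_U+e_{2,U})(y')=Q_{2,U}\,y .
\]
The map on the left is known, and the right side costs a third product. Two more products give $\theta$ and $\nabla d_2(\theta)$. Finally, $d_2(\theta)=(\bar d_U+e_{2,U})(y')$.

\emph{Step 5: Conclusion.} Condition on a set $U$ with $T/2\le n\le T$. Condition also on $b_{U^c}$, the shifts, the phases outside $U$, and all $Q_{2,U'}$ with $U'\ne U$. The coordinates of $b_U$ are then independent standard normal variables truncated to $(-z,z)$, with density at most $1/z\le B$. Moreover, $\frac1{100B}\le p\le\frac1{100n}$. The remaining randomness thus satisfies the hypotheses of Lemma \ref{l:core}.

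By Step 4, a method with at most $T/50$ rounds yields a procedure that uses at most $T/10\le n/5$ products and outputs $(\hat x_2)_U$. An $\epsilon$-solution satisfies $\|\hat x_2-x_2^*\|\le B^{-50}$. Lemma \ref{l:core} and (\ref{e:agree}) bound the success probability by $0.01+o(1)$, on average over the construction. For $B\ge B_0$, some fixed realization has success probability at most $0.02$. Since $T/50\ge\min\{B,\sqrt K\}/1500$, the theorem follows. \hfill$\blacksquare$

\section{Proof of Lemma \ref{l:growth}}\label{p:growth}

Let $\mathcal S$ be the set of demands for which (\ref{e:growth}) holds. It is closed by compactness of the ball, and $\theta_b$ is unique for $b\in\mathcal S$. Define $Y(b)=b-\alpha\theta_b$ on $\mathcal S$. This map moves points by at most $\alpha\varrho$.

The map $Y$ is onto $\R^B$. Given $y$, let $\theta'$ minimize $d(\theta)-y^\top\theta-\frac\alpha2\|\theta\|^2$ over $\|\theta\|\le\varrho$. Expanding the square shows that (\ref{e:growth}) holds for $b=y+\alpha\theta'$ with $\theta_b=\theta'$.

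The map $Y$ is also $1$-Lipschitz. Adding (\ref{e:growth}) for $b,b'\in\mathcal S$ gives $(b-b')^\top(\theta_b-\theta_{b'})\ge\alpha\|\theta_b-\theta_{b'}\|^2$, and hence $\|Y(b)-Y(b')\|\le\|b-b'\|$.

Let $\mathcal B_t$ be the ball of radius $t$ around $\bar b$. Then $Y(\mathcal S\cap\mathcal B_t)$ contains $\mathcal B_{t-\alpha\varrho}$. A $1$-Lipschitz map does not increase volume. So $\mathcal S$ occupies a fraction at least $(1-\alpha\varrho/t)_+^B\ge1-B\alpha\varrho/t$ of $\mathcal B_t$.

The law $\mathcal N(\bar b,s^2I_B)$ is a mixture of the uniform laws on $\mathcal B_t$, where $t^2/s^2$ is chi-square with $B+2$ degrees of freedom. Since $\E[1/t]\le(\E[1/t^2])^{1/2}=1/(s\sqrt B)$, the claim follows. \hfill$\blacksquare$

\section{Proof of Theorem \ref{th:upper}}\label{p:upper}

\emph{(a)} Apply Lemma \ref{l:growth} with $\varrho=2R$ and $\alpha=\beta L/(2K)$. With probability at least $0.9-\beta$, inequality (\ref{e:growth}) holds and $\|\lambda^*\|_\circ\le R$. On this event $\theta_b=\theta^*$.

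Write $\mathcal E(\lambda)=\Phi(\lambda)-\Phi(\lambda^*)$, $y_i=A_i^\top\theta-\mu_i$ and $x_i=\nabla f_i^\diamond(y_i)$. Since $x_i^*\in\partial g_i^\diamond(\mu_i^*)$ and $\sum_iA_ix_i^*=b$,
\[
\mathcal E(\lambda)\ge\sum_i\big(f_i^\diamond(y_i)-f_i^\diamond(y_i^*)-x_i^{*\top}(y_i-y_i^*)\big).
\]
The function $f_i^\diamond$ is $1/\sigma_i$-smooth and $1/(\kappa\sigma_i)$-strongly convex, and its gradient at $y_i^*$ is $x_i^*$. Therefore
\begin{equation}\label{e:two}
\mathcal E(\lambda)\ge\sum_i\frac{\sigma_i}2\|x_i-x_i^*\|^2,\qquad
\mathcal E(\lambda)\ge\sum_i\frac{\|y_i-y_i^*\|^2}{2\kappa\sigma_i}.
\end{equation}
We also have $\mathcal E(\lambda)\ge D_b(\theta)-D_b(\theta^*)$ and $\|\mu_i-\mu_i^*\|^2\le2\|y_i-y_i^*\|^2+2\|A_i\|^2\|\theta-\theta^*\|^2$. If $\|\lambda-\lambda^*\|_\circ\le R$, then $\|\theta\|\le2R$, and these inequalities give
\begin{equation}\label{e:joint}
\|\lambda-\lambda^*\|_\circ^2\le3\|\theta-\theta^*\|^2+\frac{4\kappa}L\mathcal E(\lambda)\le\frac\Gamma L\mathcal E(\lambda),\qquad\Gamma=\frac{12K}\beta+4\kappa .
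\end{equation}
By convexity, $\mathcal E\ge LR^2/\Gamma$ outside this ball.

Suppose that a stage starts within distance $2^{-j}R$ of $\lambda^*$, with $j\ge0$. Since $k^2\ge16\Gamma$, Lemma \ref{l:fista} gives $\mathcal E(\lambda^k)\le4^{-j-1}LR^2/\Gamma$. So $\lambda^k$ lies in the ball, and (\ref{e:joint}) puts it within distance $2^{-j-1}R$ of $\lambda^*$. After $J$ stages, (\ref{e:two}) and $\Gamma\ge1$ give
\[
L\sum_i\sigma_i\|\hat x_i-x_i^*\|^2\le2(LR)^24^{-J}\le(\epsilon s)^2 .
\]

\emph{(b)} Run Algorithm \ref{alg} with $\beta=0.1$ and $\kappa=0$ on the splitting $(F_i,0)$ in place of $(f_i,g_i)$. Then $\mu=0$ on the domain of $\Phi$, and $\Phi=D_b$ there. Inequality (\ref{e:joint}) follows directly from (\ref{e:growth}). The first inequality in (\ref{e:two}) uses only the strong convexity of $F_i$. The proof of (a) therefore gives the bound $\mathcal{O}(\sqrt K\log(K/\epsilon))$.

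Alternatively, apply the center-of-gravity method to $D_b$ on the ball $\|\theta\|\le R$. After $k$ evaluations of the value and the gradient, its error is at most $(1-1/e)^{k/B}$ times the oscillation of the function \cite[Thm. 2.1]{bubeck}. If $\|\theta^*\|\le R$, this oscillation is at most $2LR^2$. By the first inequality in (\ref{e:two}), $k=\mathcal{O}(B\log(K/\epsilon))$ evaluations suffice.

\emph{(c)} Now $d$ is quadratic. Its Hessian is non-singular, because a minimizer of $D_b$ exists with positive probability. Let $\alpha$ be its smallest eigenvalue. The component of $\theta^*$ along a corresponding eigenvector is normal with standard deviation $s/\alpha$. It lies in $[-R,R]$ with probability at least $0.9$, which forces $s/\alpha\le R$. Hence, for the splitting $(F_i,0)$, the outer inequality in (\ref{e:joint}) holds with $\Gamma=2LR/s$. Restarting every $\lceil4\sqrt\Gamma\rceil$ steps proves the claim. \hfill$\blacksquare$

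\section{Proof of Theorem \ref{th:sep}}\label{p:sep}

Normalize $L=4$ and $s=1$, so that $R\ge8\sqrt B$. Choose $f_i$ and the agents $i>2$ as in Appendix \ref{p:lower}. Put
\[
n=\min\{B,\lfloor(R/400)^{2/3}\rfloor\},\qquad p=\frac1{100n}.
\]
Then $n\to\infty$ as $B\to\infty$. Draw $Q,\omega_1,\omega_2$ as in Lemma \ref{l:core}. Set $\bar b=0$, $A_1=I$, $A_2=\mathrm{diag}(Q^\top,I_{B-n})$, and
\[
F_i^\diamond(y)=\sum_{j\le n}\Big(\frac a2y_j^2+\psi(y_j+\omega_{ij})\Big)+\sum_{j>n}\frac{y_j^2}2,\qquad i=1,2 .
\]
The second derivatives of the summands lie in $[\nu,2]$. Hence $g_i=F_i-f_i$ is convex, separable and piecewise quadratic.

On the first $n$ coordinates, the function $d$ equals $q_1+q_2$. On the others, $\theta_j^*=b_j/2$. Since $\|G(u)-2au\|\le1$ and $1/(2a)\le50n$, every realization satisfies $\|\theta^*\|\le100n^{3/2}+\sqrt B$ with probability $1-o(1)$ over $b$. The argument for (\ref{e:lam}) applies here as well, and it gives $\|\lambda^*\|_\circ\le200n^{3/2}+4\sqrt B\le R$. Thus Assumptions \ref{a:cost}--\ref{a:extra} hold.

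The cost functions depend only on the phases, so each round uses at most one product with $Q$. The first $n$ coordinates of $A_2x_2^*$ equal $\nabla q_2(G^{-1}(b_1,\dots,b_n))$. One more product therefore turns an $\epsilon$-solution into a successful output for Lemma \ref{l:core}. A method with at most $n/5-1$ rounds succeeds with probability at most $0.01+o(1)$ on average. Fixing a realization, and enlarging $B_0$ if necessary, proves the theorem. \hfill$\blacksquare$

\begin{thebibliography}{99}
\small
\bibitem{wang} J. Wang and G. Hu, ``Distributed optimization with coupling constraints based on dual proximal gradient method in multi-agent networks,'' arXiv:2108.10652, 2021.
\bibitem{spielman} D. A. Spielman and S.-H. Teng, ``Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time,'' \emph{J. ACM}, vol. 51, no. 3, 2004.
\bibitem{fdpg} A. Beck and M. Teboulle, ``A fast dual proximal gradient algorithm for convex minimization and applications,'' \emph{Oper. Res. Lett.}, vol. 42, no. 1, 2014.
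\bibitem{necoara} I. Necoara and V. Nedelcu, ``On linear convergence of a distributed dual gradient algorithm for linearly constrained separable convex problems,'' \emph{Automatica}, vol. 55, 2015.
\bibitem{yarmoshik} D. Yarmoshik, A. Rogozin, N. Kiselev, D. Dorin, A. Gasnikov, and D. Kovalev, ``Decentralized optimization with coupled constraints,'' arXiv:2407.02020, 2024.
\bibitem{yuan} T. Yuan and X. Xiao, ``Linear convergence rate analysis of Proximal-Tracking for nonsmooth distributed optimization,'' arXiv:2609.27400, 2026.
\bibitem{nemirovski} A. S. Nemirovski and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{ouyang} Y. Ouyang and Y. Xu, ``Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems,'' \emph{Math. Program.}, vol. 185, 2021.
\bibitem{rockafellar} R. T. Rockafellar, ``Monotone operators and the proximal point algorithm,'' \emph{SIAM J. Control Optim.}, vol. 14, no. 5, 1976.
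\bibitem{anagnostides} I. Anagnostides and T. Sandholm, ``Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: A smoothed analysis,'' arXiv:2410.21636, 2024.
\bibitem{cortild} D. Cortild and C. Cartis, ``From worst-case to smoothed complexity in continuous optimization,'' arXiv:2611.14282, 2026.
\bibitem{braverman} M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, ``The gradient complexity of linear regression,'' in \emph{Proc. Conf. Learning Theory}, 2020.
\bibitem{dem} M. Derezi\'nski, E. N. Epperly, and R. A. Meyer, ``The matrix-vector complexity of $Ax=b$,'' arXiv:2602.04842, 2026.
\bibitem{dmmm} M. Derezi\'nski, M. W. Mahoney, R. A. Meyer, and C. Musco, ``From smoothed analysis to backward error: The power of adaptive perturbations,'' arXiv:2611.18545, 2026.
\bibitem{beck} A. Beck, \emph{First-Order Methods in Optimization}. SIAM, 2017.
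\bibitem{fista} A. Beck and M. Teboulle, ``A fast iterative shrinkage-thresholding algorithm for linear inverse problems,'' \emph{SIAM J. Imaging Sci.}, vol. 2, no. 1, 2009.
\bibitem{nng} I. Necoara, Y. Nesterov, and F. Glineur, ``Linear convergence of first order methods for non-strongly convex optimization,'' \emph{Math. Program.}, vol. 175, 2019.
\bibitem{caffarelli} L. A. Caffarelli and X. Cabr\'e, \emph{Fully Nonlinear Elliptic Equations}. Amer. Math. Soc., 1995.
\bibitem{azais} J.-M. Aza\"is and M. Wschebor, \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.
\bibitem{muller} S. M\"uller, ``Variational models for microstructure and phase transitions,'' in \emph{Calculus of Variations and Geometric Evolution Problems}, Lecture Notes in Math. 1713. Springer, 1999.
\bibitem{bubeck} S. Bubeck, ``Convex optimization: Algorithms and complexity,'' \emph{Found. Trends Mach. Learn.}, vol. 8, no. 3--4, 2015.
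\end{thebibliography}

\end{document}
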